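# Characteristic Sets for Data-Dependent Merging Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Red-Blue Merging algorithm is known to have a polynomial characteristic set when it promotes a set of states fixed in advance. We replace this sufficient condition by a necessary and sufficient one. For every target and every policy that restricts the choice of blue states, the size of the smallest characteristic set equals, up to a polynomial factor, a path covering number of the minimum *DFA*. We then study the runs that follow a reference order but may look $d$ levels ahead and skip $c$ blue states, using the data in any way. For $n$ states, $k$ letters and fixed $c$, one set of $O(k^{d+1}n^{c+2})$ words is characteristic for all these runs, and this bound is tight. For every reference order, polynomial size is possible exactly when $d=O(\log n)$ and $c=O(1)$. Finally, we show that Blue-Fringe EDSM needs an exponential set if ties between promotions are broken by the amount of data.

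**Keywords:** *DFA* learning, State merging, Characteristic sets, Automata teams.

## 1 Introduction

Convergence of inference algorithms is usually studied in Gold's model of identification in the limit [5]. In [6], Gold showed that an automaton with $n$ states and $k$ letters can be recovered from any sample that contains $O(kn^2)$ suitable words. The *RPNI* algorithm [10] achieves this by merging the states of the prefix tree in a fixed order. Blue-Fringe EDSM [8] lets the data choose the merges, and current tools such as FlexFringe [13] also let the data choose the states to be promoted.

De la Higuera, Oncina and Vidal [7] proved that data-independent orders have polynomial characteristic sets, whereas data-dependent ones may require exponential sets. García, Vázquez de Parga, López and Ruiz [4] obtained two positive results in between:

- Their *Generalized Red-Blue Merging* algorithm (*GRBM*) has a polynomial characteristic set, provided that a prescribed word for each state of the target is considered before all the words equivalent to it [4, Proposition 3].
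- Blue-Fringe EDSM has a polynomial characteristic set, provided that the candidates for promotion are visited in canonical order [4, Proposition 2].

A further sufficient condition on the order was given in [3]. The proofs in [4] need to know which words will be promoted before the sample is built. This is a strong requirement for the automata teams of that paper, whose members are meant to make different choices.

Here we allow the promoted words to depend on the data, and we determine what this costs. The algorithm *GRBM* is not modified.

- We characterize the policies and targets that have polynomial characteristic sets (Proposition 4).
- If runs may look $d$ levels ahead of a reference order and skip $c$ blue states, then $2k^{d+1}n^2\binom{n+c}{c}$ words suffice (Proposition 5). As a bound for all reference orders, this is optimal up to a factor that depends only on $c$ (Proposition 6). In particular, a single set of $O(kn^2)$ words serves all breadth-first runs, although they may promote exponentially many different sets of words.
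- For every reference order we find the exact range of $d$ and $c$ in which the size is polynomial (Proposition 7).
- The look-ahead bound also holds when any two states may be merged, with no colours at all (Proposition 8).
- The assumption on the order in [4, Proposition 2] cannot be dropped (Proposition 9).

Our samples separate states in the way Gold's do. For $c=0$ they have the form of the test suites of Vasilevskii [12] and Chow [1]. The idea of reaching every state by a prescribed word followed by a few arbitrary letters is used in conformance testing by Vaandrager and Melse [11]. The count for $c>0$ rests on a theorem of Frankl [2].

## 2 Definitions and Notation

The alphabet $\Sigma$ is ordered and has $k\ge2$ letters, the first two being $a$ and $b$. The empty word is $\lambda$, and $\Sigma^{\le i}$ (resp. $\Sigma^{\ge i}$) is the set of words of length at most (resp. at least) $i$. The *canonical order* compares words by length and then as in a dictionary.

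The target $L$ has minimum complete *DFA* $\mathcal A=(Q,\Sigma,\delta,q_0,F)$, with $n\ge2$ states. A word $x$ *separates* $p,q\in Q$ if exactly one of $\delta(p,x)$ and $\delta(q,x)$ is final. We fix a set $E$ that contains $\lambda$ and separates all pairs of distinct states. It can be chosen with at most $n-1$ words, of length at most $n-2$ [9]. We write $S$ for the set that contains, for each state, the canonically least word leading to it.

A *sample* is a finite set $D$ of words, labelled $1$ if they belong to $L$ and $0$ otherwise. The *prefix tree Moore machine* $PTM(D)$ has as states $\lambda$ and the prefixes of the words of $D$. The states in $D$ carry their labels and the others are unlabelled. A machine accepts the words that lead to a state labelled $1$. The *depth* of a state is the length of a shortest word leading to it in the current machine. A word is *simple* if its path from the initial state repeats no state.

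To *merge* two states, take the least equivalence that relates them and that relates the $\sigma$-successors of related states whenever both exist, for every $\sigma\in\Sigma$. The merge is *consistent* if no class contains both labels, and its result is then the quotient machine. A word that led to a state leads afterwards to its class. Hence every machine obtained from $PTM(D)$ by consistent merges reads the words of $D$ and labels them correctly. Each of its states lies on the path of such a word (if $D\neq\emptyset$), and each of its labels comes from such a word.

A machine $M$ obtained in this way is *sound* if any two words that lead to the same state $p$ of $M$ lead to the same state $h(p)$ of $\mathcal A$. The map $h$ then preserves transitions, and a labelled state $p$ has label $1$ exactly when $h(p)\in F$. Clearly $PTM(D)$ is sound. The following facts are standard.

**Proposition 1.** *Let $p,q$ be states of a sound machine obtained from $PTM(D)$.*

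1. *If $h(p)=h(q)$, merging $p$ and $q$ is consistent and gives a sound machine.*
2. *If $h(p)\ne h(q)$, no sequence of merges that identifies $p$ and $q$ gives a machine accepting $L$.*
3. *If $h(p)\ne h(q)$, and $p,q$ are reached by words $u,v$ with $uE\cup vE\subseteq D$, then merging them is inconsistent.*

*Proof.* In case 1, the equivalence of the merge is contained in the kernel of $h$. So no class has two labels, and $h$ factors through the quotient. For case 2, two words that lead to the same state of a machine accepting $L$ have the same residual in $L$. In case 3, let $x\in E$ separate $h(p)$ and $h(q)$. The merge identifies the states reached by $ux$ and $vx$, whose labels differ. ∎

## 3 The Generalized Red-Blue Merging Algorithm

Algorithm 1 is *GRBM* [4], written one step at a time. The set $R$ holds the *red* states. The set $B$ of *blue* states always consists of the successors of red states that are not red. Each step lowers the number of non-red states, so the algorithm stops. The runs of *RPNI* and of Blue-Fringe EDSM are particular runs of *GRBM*.

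**Algorithm 1.** GRBM($D$)

```
1: M := PTM(D); R := {λ}
2: while B ≠ ∅ do
3:    choose β ∈ B
4:    if β can be merged consistently with some state of R then
5:       choose one such state and merge β with it
6:    else
7:       R := R ∪ {β}      (β is promoted)
8:    end if
9: end while
10: Return M
```

We use the usual description of red-blue merging [8]. Every blue state $\beta$ has one incoming transition and is the root of a tree. Merging $\beta$ with a red state $p$ redirects that transition to $p$ and removes the tree. Each label that was reached from $\beta$ by a word $x$ is then written on the state reached from $p$ by $x$, creating new tree states when necessary. The merge is consistent if no state gets both labels. Two red states are never identified, and each step adds exactly one transition between red states.

A merge therefore hands the data of $\beta$ over to $p$. For this reason a promoted state need not be a prescribed node of the prefix tree. It is enough that a prescribed word leads to it at that moment.

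**Proposition 2.** *Let $U$ be a finite set of words with $\lambda\in U$, and let $D\supseteq U\Sigma^{\le1}E$. Suppose that, up to some point of a run on $D$, every promoted state was reached by a word of $U$ when it was promoted. Then at that point:*

1. *the machine is sound and $h$ is injective on $R$;*
2. *every red state has all its $k$ transitions;*
3. *a red and a blue state can be merged consistently if and only if they have the same image under $h$.*

*If moreover $B=\emptyset$, the machine is isomorphic to $\mathcal A$.*

*Proof.* At every step up to that point, each red state is reached by a word of $U$. Since $U\Sigma\subseteq D$, statement 2 holds, and each blue state is reached by a word of $U\Sigma$. If the machine is sound, Proposition 1 gives statement 3. It follows that the next merge preserves soundness and the next promotion preserves injectivity. Statements 1 and 3 thus hold by induction.

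If $B=\emptyset$, all states are red, so the machine is complete and $h$ is a bijection. All states are labelled because $U\subseteq D$. ∎

The situation of [4, Proposition 3] is the case in which $U$ has one word per state and the promoted nodes are those words themselves.

## 4 A Covering Number Determines the Size of the Characteristic Set

We first make precise what a condition on the order is.

**Definition 1.** The *frame* of a machine consists of its red and blue states and the transitions that leave red states, without labels and up to isomorphism. A *policy* $\Pi$ is a rule that, given the sequence of frames seen so far, *allows* a nonempty subset of $B$. A run *obeys* $\Pi$ if line 3 always chooses an allowed state.

A sample $D$ is *characteristic* for $\Pi$ and $L$ if every run that obeys $\Pi$, on every sample containing $D$, outputs a machine accepting $L$. We denote by $\chi(\Pi,L)$ the least number of words of such a sample.

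The choice among the allowed states and the choice in line 5 may depend on the whole sample. A characteristic set serves at once all the members of any team whose runs obey $\Pi$, whatever the size of the team.

**Definition 2.** A *search* of $\mathcal A$ is a sequence $e_1,\dots,e_t$ of distinct transitions, each of which leaves a state already *reached*, that is, $q_0$ or the end of an earlier transition. A transition *discovers* its end if that state was not reached before. The transitions that leave reached states and are not in the search are *open*. A word *follows* the search if its path from $q_0$ uses only $e_1,\dots,e_t$.

The frame of a search has the reached states as red states, the transitions $e_1,\dots,e_t$ between them, and a separate blue state at the end of each open transition. We identify an open transition with its blue state. A policy *admits* the search if it allows each $e_i$, given the frames of the preceding initial segments.

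**Definition 3.** For $q\ne q_0$, a *cover* of $q$ is a set of words leading to $q$ with the following property: every admitted search whose last transition discovers $q$ is followed by one of these words. We denote by $\tau(\Pi,L)$ the least positive integer such that every $q\neq q_0$ has a cover with at most that many words.

The number $\tau$ involves no samples and no merges. We first see which words a characteristic set is forced to contain.

**Proposition 3.** *Let $D$ be characteristic for $\Pi$ and $L$. Let $e_1,\dots,e_t$ be an admitted search in which $e_t$ discovers $q$. Let $p$ be a state reached earlier, with $p$ and $q$ both final or both non-final. Put*
$$X=\{x: ux\in D\text{ for some word }u\text{ that follows the search and leads to }q\}.$$

1. *$X$ contains a nonempty word.*
2. *If the origin of $e_t$ cannot be reached from $p$ in $\mathcal A$, then $X$ contains a word that separates $p$ and $q$.*

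*Proof.* For every state $r$ reached before $e_t$, let $u_r$ be the word that leads to $r$ along discovering transitions. Let $D'$ consist of $D$ and all the words $u_r\sigma$ with $\sigma\in\Sigma$. We build a run on $D'$ that obeys $\Pi$. After $i$ steps, for $0\le i<t$, it will have a sound machine whose frame is that of $e_1,\dots,e_i$.

This holds for $i=0$. Suppose it holds after $i-1$ steps, and choose the blue state of $e_i$, which is allowed. After any consistent merge of this state with a red state, the run can be completed while obeying $\Pi$. Its output accepts $L$ because $D$ is characteristic. By Proposition 1(1) and 1(2), the blue state can therefore be merged with a red state exactly when they have the same image.

So the step adds the transition $e_i$ between red states and preserves soundness. For $i<t$, the words $u_r\sigma$ ensure that every open transition is present in the new frame. For $i=t$, the same argument shows that the blue state $\beta$ of $e_t$ cannot be merged consistently with $p$.

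The words leading to $\beta$ are those that follow the search and lead to $q$. Every added word $u_r\sigma$ ends in a red or a blue state. Hence all labels in the tree of $\beta$ are reached from $\beta$ by words of $X\cup\{\lambda\}$.

If $X\subseteq\{\lambda\}$, merging $\beta$ with $p$ at most writes the label of $q$ on $p$. This is consistent, which is a contradiction and proves statement 1.

Under the hypothesis of statement 2, the part of the machine reachable from $p$ contains neither the origin of $e_t$ nor the tree of $\beta$. Redirecting $e_t$ does not change this part, and $h$ extends to the new tree states attached to it. Suppose no word of $X$ separates $p$ and $q$. Then every label written by the merge agrees with the image under $h$ of the state that receives it. The merge is consistent, again a contradiction. ∎

**Proposition 4.** *For every policy $\Pi$ and every target $L$,*
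$$\frac{\tau(\Pi,L)}{kn}\ \le\ \chi(\Pi,L)\ \le\ (k+1)\,n^2\,\tau(\Pi,L).$$
*Hence a policy has polynomial characteristic sets on a class of languages if and only if $\tau$ is polynomially bounded on that class.*

*Proof.* For the upper bound, let $U$ consist of $\lambda$ and a smallest cover of each $q\ne q_0$. Consider a run that obeys $\Pi$ on a sample containing $U\Sigma^{\le1}E$. We show by induction that its frames are those of an admitted search and that the hypothesis of Proposition 2 holds.

The next chosen blue state is an open transition $e$, and adding $e$ gives an admitted search. If $e$ ends in a reached state, Proposition 2 shows that the blue state is merged with that state. Otherwise it is promoted, and $e$ discovers some $q$. A word of the cover of $q$ follows the extended search. As no transition of the search leaves $q$, this word uses $e$ only at its end, so it leads to the promoted state. In both cases Proposition 2(2) shows that the new frame is that of the extended search. The output is therefore isomorphic to $\mathcal A$, and $|U\Sigma^{\le1}E|\le(k+1)n^2\tau$.

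For the lower bound, let $D$ be characteristic. It is nonempty because $L\ne\emptyset$. For each word of $D$ whose path visits $q$, put in $V_q$ its shortest prefix leading to $q$. Then $|V_q|\le|D|$ and $V_{q_0}=\{\lambda\}$. Consider an admitted search whose last transition leaves $r$ with letter $\sigma$ and discovers $q$.

1. Suppose that some earlier state agrees with $q$ in being final or not. By Proposition 3(1), a prefix of a word of $D$ follows the search and leads to $q$. It visits $q$ only at its end, so it belongs to $V_q$.
2. Otherwise the earlier states are all final or all non-final. Then either $r=q_0$ or case 1 applies to the discovery of $r$. In both situations a word of $V_r\sigma$ follows the search.

Thus $V_q$, together with the sets $V_r\sigma$ such that $r\ne q$ and $\delta(r,\sigma)=q$, is a cover of $q$. It has at most $(1+k(n-1))|D|\le kn|D|$ words. ∎

Loops can be erased from the words of a cover, so the upper bound is attained with words of length less than $2n$. The criterion is thus the same if samples are measured by total length.

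*Example 1.* If $\Pi$ allows a single state at each step, then $\tau=1$. If $\Pi$ allows every blue state, each simple path from $q_0$ is an admitted search, and only one word follows it to its end. The smallest cover of $q$ is then the set of all simple words leading to $q$. So unrestricted *GRBM* has polynomial characteristic sets exactly on the classes of automata with polynomially many simple paths from the initial state. For $L=\Sigma^{\ge n-1}$ we get $\chi\ge k^{n-2}/n$, which proves the exponential growth asserted in [4].

## 5 Look-Ahead and Skipped States

A *reference order* is a linear order $\prec$ on $\Sigma^*$ in which every word comes after its proper prefixes. The canonical order gives a breadth-first traversal, and the dictionary order gives a depth-first one.

**Definition 4.** Let $d,c\ge0$ be integers. The policy $\Pi(\prec,d,c)$ allows a blue state if it is reached by a word $vx$ such that $v$ is simple, $1\le|x|\le d+1$, and at most $c$ blue states are reached by simple words that precede $v$.

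Note that $v$ leads to a red state. If the blue states are ranked by their $\prec$-least simple words, the first $c+1$ of them are always allowed. For the canonical order, so is every blue state at most $d$ levels deeper than the shallowest one.

We use the following theorem of Frankl [2]. Let $P_1,\dots,P_N$ be sets of size at most $\alpha$, and let $Z_1,\dots,Z_N$ be sets of size at most $c$. If $P_i\cap Z_i=\emptyset$ for all $i$, and $P_i\cap Z_j\ne\emptyset$ for all $i<j$, then $N\le\binom{\alpha+c}{c}$.

**Proposition 5.** *For every reference order and every target,*
$$\chi(\Pi(\prec,d,c),L)\ \le\ 2k^{d+1}n^2\binom{n+c}{c}.$$
*With $k+1$ times this number of words, it is enough that the promoted states be allowed, and the states that are merged may be chosen freely. In both cases the output is isomorphic to $\mathcal A$.*

*Proof.* Let $q\in Q$, and let $Z$ be a set of at most $c$ transitions of $\mathcal A$. Let $u(q,Z)$ be the $\prec$-least word that is simple in $\mathcal A$, leads to $q$ and avoids $Z$, if there is one. Let $W$ be the set of all these words and put $U=W\Sigma^{\le d+1}$. We prove that $UE$ is characteristic.

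To bound its size, fix $q$ and list the distinct words $u(q,Z)$ as $w_1\prec\dots\prec w_N$, with $w_i=u(q,Z_i)$. Let $P_i$ be the set of transitions used by $w_i$, so that $|P_i|\le n-1$ and $P_i\cap Z_i=\emptyset$. For $i<j$, the minimality of $w_j$ gives $P_i\cap Z_j\ne\emptyset$. Hence $N\le\binom{n-1+c}{c}$. Since $|\Sigma^{\le d+1}|<2k^{d+1}$, the set $UE$ has the required size.

Consider a run that obeys the policy on a sample containing $UE$. We show by induction that the machine is sound, that $h$ is injective on $R$, and that each red state is reached by a word of $U$. This holds initially because $\lambda\in W$.

Let $\beta$ be the chosen state, with $v$ and $x$ as in Definition 4, and let $r$ be the red state reached by $v$. Take the transitions that enter blue states reached by simple words preceding $v$, and let $Z$ be their image in $\mathcal A$. Then $|Z|\le c$. The path of $v$ stays in $R$, where $h$ is injective, so $v$ is simple in $\mathcal A$ and avoids $Z$. Therefore $u=u(h(r),Z)$ exists and $u\preceq v$.

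The word $u$ belongs to the sample, so the machine reads it. Suppose that its path leaves $R$. Then a prefix $u'$ of $u$ leads to a blue state. This prefix is simple in $\mathcal A$, and hence in the machine. Moreover $u'\preceq u\preceq v$, and $u'\ne v$ because $v$ leads to a red state. So the last transition of $u'$ is in $Z$, contrary to the choice of $u$.

It follows that $u$ leads to a red state with image $h(r)$, which must be $r$. Thus $ux\in U$ leads to $\beta$. By Proposition 1, $\beta$ is merged with the red state of the same image if there is one, and is promoted otherwise. This completes the induction.

At the end all states are red, so $h$ is injective. The set $W$ reaches every state of $\mathcal A$, and the sample contains $W\Sigma^{\le1}$. Hence every state, transition and label of $\mathcal A$ is present in the output.

Suppose now that only the promoted states have to be allowed. The argument above shows that an allowed state is reached by a word of $U$ whenever the machine is sound and $h$ is injective on $R$. By induction, Proposition 2 applies to the whole run on any sample containing $U\Sigma^{\le1}E$. ∎

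*Example 2.* Let $\Sigma=\{a,b\}$ and $L=\Sigma^{\ge N}$, the language of [4, Example 1]. A breadth-first run may promote the prefixes of any of the $2^N$ words of length $N$. Even so, the words $a^ixa^j$ with $0\le i\le N$, $x\in\Sigma^{\le1}$ and $0\le j<N$ are characteristic for all these runs. Suppose that $b$ is promoted instead of $a$. Then $a$ is merged with $b$ before any state of depth two is chosen, and $b$ receives the tree of $a$ in time to use it.

The next result shows that the factors $k^{d+1}$, $n^2$ and $n^c$ are needed simultaneously.

**Proposition 6.** *Let $n\ge16$ and $d,c\le n/4$. There are a reference order $\prec$ and a target $L$ with at most $n$ states such that*
$$\chi(\Pi(\prec,d,c),L)\ \ge\ 2^{-11}k^{d+1}n^2\binom{\lceil n/4\rceil}{c}.$$
*For $c=0$ the order is the canonical one, and the bound already holds for the policy that allows the blue states at most $d$ levels deeper than the shallowest one.*

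*Proof.* Put $m=\lceil n/4\rceil$ if $c>0$, and $m=0$ if $c=0$. The order $\prec$ compares two words by their first $m$ letters (the whole word if it is shorter) in dictionary order, and breaks ties canonically. It is a reference order.

Choose $s=2^\eta$ with $n/32<s\le n/16$. Write $\{a,b\}^\eta=\{y_1,\dots,y_s\}$ and $\ell=m+\eta$, and let
$$L=\{a,b\}^m\cdot\bigcup_{j=1}^{s}y_j\Big(a\{b,a^j\}\ \cup\ (\Sigma-\{a\})\Sigma^d\,b\Big).$$
Its residuals, which are the states of $\mathcal A$, are the following:

- one for each of the sets $\{a,b\}^i$ with $0\le i<m$;
- one for each of the $2s-1$ sets $\{a,b\}^my'$ with $y'\in\{a,b\}^{\le\eta}$, where those with $|y'|=\eta$ are called *leaves*;
- $G_j=\{b,a^j\}$ for $1\le j\le s$;
- $C_i=\Sigma^{d-i}b$ for $0\le i\le d$, the sets $\{a^i\}$ for $0\le i<s$, and $\emptyset$.

These residuals are distinct. Only those of the first three kinds contain both a word ending in $a$ and a word ending in $b$. The shortest word in the residual of a word of $\{a,b\}^i$, $i\le\ell$, has length $\ell-i+2$, while that of $G_j$ has length one. Finally, the residual given by $y'$ contains exactly one word of $a^*$. Its length is $\eta-|y'|+1+j$, where $y_j=y'a^{\eta-|y'|}$, and this distinguishes different words $y'$ of equal length. The number of states is $m+4s+d+1\le n$.

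Fix a word $w=y\,y_i\,z$, where $y\in\{a,b\}^m$ has exactly $c$ letters $b$, $1\le i\le s$, and $z\in(\Sigma-\{a\})\Sigma^d$. Call an open transition *early* if it leaves a state of the first kind. Build a search in four stages.

1. Take the transitions along $y$.
2. While some open transition that is not early has depth at most $\ell$, take the one with the canonically least word among them.
3. Take the $a$-transitions of all the leaves.
4. Take the transitions along $z$ from the leaf reached by $yy_i$.

We check that this search is admitted. Each early transition is reached by a single word $y''\sigma$, where $y''$ is a proper prefix of $y$. This word precedes the part of $y$ already taken, or a word with prefix $y$, only if $\sigma=a$ and $y''b$ is a prefix of $y$. There are at most $c$ such transitions, so stage 1 is allowed.

After stage 1, the other open transitions are reached only by words with prefix $y$, and on these words $\prec$ is canonical. So stage 2 is allowed. When it ends, all leaves have been reached and every open transition that is not early has depth greater than $\ell$. No transition leaving a leaf has been taken, so no $G_j$ and none of $C_0,\dots,C_d$ has been reached.

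A transition of stage 3 or 4 can occur in a path only after position $\ell$. These stages therefore create no new word of length at most $\ell$ that leads to a blue state. Each of their steps is allowed, with $v$ the word of the corresponding leaf. When $c=m=0$, every step of the search is also within $d$ levels of the shallowest blue state.

The last transition discovers $C_d=\{b\}$, and $w$ is the only word that follows the search to $C_d$. Every $G_j$ has been reached before. Both $G_j$ and $C_d$ are non-final, and the origin of the last transition cannot be reached from $G_j$. The only word that separates them is $a^j$. By Proposition 3(2), every characteristic set contains $wa^j$ for $1\le j\le s$.

All the words $w$ have the same length. We have thus found $\binom mc s^2(k-1)k^d$ distinct words in the set. The bound follows from $s>n/32$ and $k-1\ge k/2$. ∎

For $c>0$ the order in Proposition 6 was chosen together with the target. The boundary of polynomial size, however, is the same for all orders.

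**Proposition 7.** *Fix $\Sigma$ and a reference order $\prec$, and let $d$ and $c$ be functions of $n$. The maximum of $\chi(\Pi(\prec,d,c),L)$ over the targets with at most $n$ states is polynomially bounded if and only if $d=O(\log n)$ and $c=O(1)$.*

*Proof.* Sufficiency follows from Proposition 5.

Let $N=\min(d+1,n-1)$ and $L=\Sigma^{\ge N}$. The path of any word of length $N$ is an admitted search, with $v=\lambda$ at each step. So $\tau\ge k^N$. By Proposition 4, a polynomial bound forces $d=O(\log n)$.

Now let $g\ge1$, and suppose $c\ge2g$ and $m=\lfloor (n-1)/(2g)\rfloor\ge2$. Let $K$ be the set of words of $\{a,b\}^m$ with exactly one $b$, and let $L=K^g$. Apart from the final state and the sink, a state records the current block, the position in it, and whether its $b$ has been read. There are $g(2m-1)+2\le n$ states.

Fix $w\in L$. For each of the $g$ transitions with letter $b$ used by $w$, put in $Z$ the $a$-transition that leaves its origin and the $a$-transition, if any, that enters its end. The first one excludes a later position of $b$ in that block, and the second excludes an earlier one. Hence $|Z|\le c$, and $w$ is the only word of $L$ that avoids $Z$.

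Among the open transitions outside $Z$, take repeatedly the one with the $\prec$-least simple word, until the final state is discovered. This is possible because $w$ avoids $Z$. Each step is allowed because only transitions of $Z$ are skipped. The only word that follows this search to the final state is $w$. So $\tau\ge m^g$ and $\chi\ge m^g/(kn)$.

If $c$ is unbounded, this holds for every $g$ and infinitely many $n$, which rules out a polynomial bound. ∎

## 6 Look-Ahead Does Not Need the Red-Blue Strategy

Evidence-driven merging was first formulated for arbitrary pairs of states [8]. Consider an algorithm that starts from $PTM(D)$ and runs while two distinct states can be merged consistently. At each step, let $\ell\ge1$ be the least integer such that some such pair has both depths at most $\ell$. We say that the algorithm has *look-ahead $d$* if it always makes a consistent merge of two distinct states of depth at most $\ell+d$. The pair may be selected by any score.

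**Proposition 8.** *Every algorithm with look-ahead $d$ outputs a machine isomorphic to $\mathcal A$ on every sample that contains $S\Sigma^{\le d+1}E$. This set has at most $2k^{d+1}n^2$ words.*

*Proof.* Suppose that the current machine is sound. By Proposition 1(1) and the choice of $\ell$, the map $h$ is injective on the states of depth less than $\ell$.

A state of depth at most $\ell+d$ is reached by a word $vx$ with $|v|<\ell$ and $|x|\le d+1$. Let $u\in S$ satisfy $\delta(q_0,u)=\delta(q_0,v)$. The machine reads $u$, and $|u|\le|v|$. So $u$ and $v$ lead to states of depth less than $\ell$ with the same image, that is, to the same state.

Both states of the selected pair are thus reached by words of $S\Sigma^{\le d+1}$. By Proposition 1 they have the same image, and the next machine is sound.

When the algorithm stops, $h$ is injective by Proposition 1(1). The words of $S\Sigma^{\le1}$ supply every state, transition and label of $\mathcal A$. ∎

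## 7 Blue-Fringe EDSM Depends on How Ties Are Broken

Blue-Fringe EDSM [8] promotes a shallowest blue state among those that cannot be merged with any red state. When there is none, it makes the consistent red-blue merge of highest *score*, the score being the decrease in the number of labelled states. In [4], ties between promotions are resolved in canonical order. Another natural rule prefers the state with more data.

**Proposition 9.** *Suppose that Blue-Fringe EDSM breaks ties between promotions in favour of a state whose tree has the most labels. For $N\ge2$, every characteristic set for $L=\Sigma^{\ge N}$ has at least $k^{N-2}$ words, although $\mathcal A$ has $N+1$ states.*

*Proof.* Let $|D|<k^{N-2}$, and choose $w\in\Sigma^{N-2}$ that is not a prefix of any word of $D$. For $0\le i\le N$, let $v_i$ be the prefix of length $i$ of $wbb$. Put
$$D_0=D\cup\{v_ib^j:0\le i,j\le N\}.$$
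The words of $D_0$ with prefix $w$ all belong to $wb^*$. Choose $t$ larger than the length of every word of $D_0$ and such that $2^t>|D_0|$. Let $Y=ba\,b^N\{a,b\}^t$. We show that the algorithm fails on $D'=D_0\cup wY\cup waY$.

It begins by promoting $v_1,\dots,v_N$. Indeed, suppose that $R=\{v_0,\dots,v_i\}$ with $i<N$ and that no merge has been made. Each blue state of depth at most $i$ can be merged with the red state of the same depth. The state $v_{i+1}$ cannot be merged with any red state, because of the suffix $b^{N-i-1}$. It remains to compare $v_{i+1}$ with its siblings.

1. If $i<N-2$, the tree of $v_{i+1}$ has at least $2|Y|$ labels, while that of a sibling has at most $|D_0|$.
2. If $i=N-2$, the only sibling is $wa$. Merging it with $w$ writes the label $1$ on the states of $wY$, which already have it. This merge is consistent and has score $|Y|$.
3. If $i=N-1$, the only sibling is $wba$. Merging it with $wb$ writes the label $1$ on the states of $wb^{N+1}\{a,b\}^t$, which are words of $L$. This merge is consistent.

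So $v_{i+1}$ is promoted in each case. Afterwards every state of $\mathcal A$ is the image of a red state, and the next step is a merge.

A merge of states with the same image joins either some $v_i$ with a sibling, or $v_N$ with its child. The merge of $wb$ and $wa$ has score zero: it only identifies words of equal length, and the words of $waY$ are longer than all the others. In every other merge of siblings, one of the two trees has labels from $D_0$ alone. The merge of $v_N$ with its child also involves only labels from $D_0$.

All these scores are at most $|D_0|$, which is less than the score $|Y|$ of merging $wa$ with $w$. The algorithm therefore merges two states with different images. By Proposition 1(2), its output does not accept $L$. ∎

The failure comes from postponing the merges that, in Example 2, pass the data on to the promoted states. If Blue-Fringe EDSM only examines the blue states within $d$ levels of the shallowest one, Proposition 5 gives a characteristic set of at most $2k^{d+1}n^2$ words, for every score and every way of breaking ties.

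## 8 Conclusions

Polynomial convergence of *GRBM* does not require the promoted words to be known in advance. It holds exactly when polynomially many words cover the ways in which the policy can discover each state. This leaves room for logarithmic look-ahead and a bounded number of skipped states, and neither allowance can be enlarged. Within these limits the members of a team may use any data-dependent criteria and still share one polynomial characteristic set.

For the canonical order with $d=0$ and fixed $c>0$, our bounds place the worst-case exponent of $n$ between $\lfloor c/2\rfloor-1$ and $c+2$. Its exact value for that particular order remains open.
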